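\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{A Short Unified Proof of the Consistency of\\ UBSea Community Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two communities in a network may mix assortatively, mix disassortatively, or form a core and a periphery. The UBSea framework of Lin and Chen handles all three patterns by optimizing two standardized edge counts, $Z_w$ and $Z_d$. Its main theoretical result is that the optimizers are weakly and strongly consistent under the stochastic block model. In this paper, we give a short, self-contained proof of that result. Up to a factor common to all labels, each statistic is the inner product of the graph with a unit vector. One Chernoff bound and one union bound then cover both statistics, both notions of consistency, and both directed and undirected networks. The argument also shows that the misclustering fraction is exponentially small in the signal-to-noise ratio, and it removes the assumption on the estimated group sizes from the weak consistency theorem.
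\end{abstract}

\section{Introduction}

Recovering communities from an observed network is a basic problem of network analysis, and the Stochastic Block Model (SBM) of \citet{holland} is the usual setting for its theory. In this model, edges appear independently, with probabilities determined by the communities of their endpoints. A method is weakly consistent if the fraction of misclustered nodes tends to zero in probability. It is strongly consistent if the probability of misclustering any node tends to zero; see \citet{bickel} and \citet{zhao}.

For two communities, \citet{lin} proposed to optimize the statistics $Z_d$ and $Z_w$, which come from graph-based two-sample testing \citep{chenfriedman,chenchensu}. The first targets core-periphery structure, and the second targets assortative and disassortative mixing. Their Theorem 2.5 gives weak consistency when a signal-to-noise ratio (SNR) diverges, provided that the estimated groups are not too unbalanced. Their Theorem 2.6 gives strong consistency when the SNR grows faster than the logarithm of the number of nodes.

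Their proof, the only one we know of, follows the scheme of \citet{zhao}. It computes the permutation variances by enumerating configurations of two edges. It expands the population criterion in the two misclustering counts and locates its optimum, using \citet{chenlin}. A uniform deviation bound and a lower bound on the population gap then give weak consistency. Strong consistency needs a second, local analysis, which must track how the denominator changes with the group sizes. These steps are carried out for $Z_d$ and again for $Z_w$, several of them in a supplement.

Much of this work is caused by the denominators. We observe that their only effect is to turn a weight vector, indexed by pairs of nodes, into a unit vector. Let $v$ be the difference between the unit vectors of a candidate label and of the true label. Then the candidate's expected loss of score is exactly proportional to $\norm{v}^2$, and the variance of this loss is at most a multiple of $\norm{v}^2$. A single tail bound therefore applies to every candidate, whether near the truth or far from it. We need no formula for the variances or the population criteria, and no uniform deviation bound.

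Several ingredients are borrowed. The closest argument is that of \citet{zhangzhou} for a penalized likelihood estimator. They compare each candidate with the truth by a Chernoff bound, sum over Hamming distances, and deduce both kinds of consistency from one exponential rate. We follow this plan. \citet{gosgens} represent clusterings as points on a sphere in the space indexed by pairs, in order to study modularity. Our orthogonal decomposition of that space is classical; see \citet{barvinok} and the $\mathcal U$-centering of \citet{szekely}. That $Z_w$ and $Z_d$ are orthogonal components under the permutation null is known in the testing literature \citep{chu}. Our lower bound on $\norm{v}$ resembles the usual analysis of $k$-means rounding \citep{lei}, and the use of Poisson-type tails to exclude small sets is familiar from \citet{feige}. Our contribution is to reduce the UBSea theorems to these elementary ideas. No result of the cited papers is assumed.

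Section \ref{sec:theory} defines the statistics and states the results, and Section \ref{sec:disc} discusses them. Section \ref{sec:proofs} contains the complete proof. Appendix \ref{app} covers the variant of the model with self-loops.

\section{Method and theory}\label{sec:theory}

\subsection{Revisit UBSea}

The true label $x^*\in\{0,1\}^N$ has $m$ ones (community 1) and $n$ zeros (community 2). Put $\pi_1=m/N$ and $\pi_2=n/N$. Like \citet{lin}, we treat the labels as deterministic and the proportions as being of constant order:
\begin{equation}\label{eq:pi}
\min(m,n)\ge\max(2,\pi_0N)\qquad\text{for a constant }\pi_0\in(0,1/2].
\end{equation}
An edge from a node of community $\alpha$ to another node of community $\beta$ is present with probability $P_{\alpha\beta}$. Edges are independent over ordered pairs in a directed graph. In an undirected graph they are independent over unordered pairs, and $P_{12}=P_{21}$. The $P_{\alpha\beta}$ may depend on $N$ in any way.

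A label $x\in\{0,1\}^N$ has $m_x$ ones and $n_x$ zeros. Let $R_1(x)$ and $R_2(x)$ count the edges among its ones and among its zeros, and set
\[
R_d(x)=R_1(x)-R_2(x),\qquad R_w(x)=\frac{(n_x-1)R_1(x)+(m_x-1)R_2(x)}{N-2}.
\]
The statistics are $Z_d=(R_d-\mu_d)/\sigma_d$ and $Z_w=(R_w-\mu_w)/\sigma_w$. Here $\mu(x)$ and $\sigma^2(x)$ are the mean and variance under the permutation null, in which the graph is fixed and the entries of $x$ are permuted uniformly at random. We read $0/0$ as $0$.

Suppose that $x$ differs from $x^*$ at $\Delta_1$ nodes of community 1 and $\Delta_2$ nodes of community 2. The number of misclustered nodes and the size of the smaller group are
\[
h(x)=\min(\Delta_1+\Delta_2,\,N-\Delta_1-\Delta_2),\qquad k(x)=\min(m_x,n_x).
\]
Both are at most $N/2$. Throughout, $x$ ranges over all labels with $k(x)\ge1$ for $Z_d$, and with $k(x)\ge2$ for $Z_w$. The remaining labels have $\sigma(x)=0$ on every graph.

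Let $p=\max_{\alpha,\beta}P_{\alpha\beta}>0$ and $Q=(P_{12}+P_{21})/2$. The signal parameters of \citet{lin} are $\gamma_N^2=H^2/p$ and $\tau_N^2=T^2/p$, where
\[
H=2\pi_1(P_{11}-Q)+2\pi_2(Q-P_{22}),\qquad T=P_{11}+P_{22}-2Q.
\]
Exchanging the names of the communities changes the sign of $H$ and leaves $T$ and $h$ unchanged. We may therefore assume $H\ge0$. Each of the three UBSea procedures maximizes a criterion $Z$, with a signal $\delta$:
\begin{equation}\label{eq:cases}
(Z,\delta)=(Z_d,H);\qquad (Z,\delta)=(Z_w,T)\ \text{ if }T>0;\qquad (Z,\delta)=(-Z_w,-T)\ \text{ if }T<0.
\end{equation}
In every case $0\le\delta\le2p$. The SNR is $s=N\delta^2/p$, which equals $N\gamma_N^2$ or $N\tau_N^2$.

\subsection{Analysis of $Z_w$ and $Z_d$}

We work with real vectors indexed by the unordered pairs $\{i,j\}$ of distinct nodes, with the Euclidean inner product. Let $W_{ij}$ be the number of edges joining $i$ and $j$, in either direction. The \emph{block vector} $[t_1,t_2,t_3]_x$ equals $t_1$ on pairs of ones of $x$, $t_2$ on mixed pairs, and $t_3$ on pairs of zeros. Then $R_d(x)=\ip{W}{g^d_x}$ and $R_w(x)=\ip{W}{g^w_x}$, where
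\[
g^d_x=[1,0,-1]_x,\qquad g^w_x=\frac{[n_x-1,\,0,\,m_x-1]_x}{N-2}.
\]
Subtracting from these vectors the constants $\frac{m_x-n_x}{N}$ and $\frac{(m_x-1)(n_x-1)}{(N-1)(N-2)}$, respectively, gives the nonzero vectors
\begin{equation}\label{eq:f}
\begin{aligned}
(f^d_x)_{ij}&=\Big(x_i-\frac{m_x}{N}\Big)+\Big(x_j-\frac{m_x}{N}\Big),\\
f^w_x&=\frac{[\,n_x(n_x-1),\ -(m_x-1)(n_x-1),\ m_x(m_x-1)\,]_x}{(N-1)(N-2)}.
\end{aligned}
\end{equation}
We omit the letters $d$ and $w$ from statements that hold for both, and put $u_x=f_x/\norm{f_x}$. For the criterion $-Z_w$, we reverse the signs of $R$, $\mu$, $g_x$, $f_x$ and $u_x$.

\begin{lemma}\label{lem:unit}
For every graph there is $\kappa\ge0$, not depending on $x$, such that $R(x)-\mu(x)=\ip{W}{f_x}$ and $\sigma(x)=\kappa\norm{f_x}$. Consequently,
\[
Z(x)\ge Z(x^*)\quad\Longleftrightarrow\quad\ip{W}{u_x-u_{x^*}}\ge0.
\]
\end{lemma}

The next lemma provides the three quantities needed for a Chernoff bound.

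\begin{lemma}\label{lem:v}
Assume \eqref{eq:pi} and $s\ge8$, and let $b=\pi_0^3/16$. For every $x$, the vector $v=u_x-u_{x^*}$ satisfies:
\begin{itemize}
\item[(i)] $\ip{\E W}{v}=-\lambda\norm{v}^2/2$, where $\lambda=\ip{\E W}{u_{x^*}}\ge bN\delta$;
\item[(ii)] $\norm{v}^2\ge b\,h(x)/N$;
\item[(iii)] $\norm{v}_\infty\le1/(b\,k(x))$.
\end{itemize}
\end{lemma}

\subsection{Consistency Result}

\begin{theorem}[Finite-Sample Bound]\label{thm:main}
Assume \eqref{eq:pi}. There is $c>0$, depending only on $\pi_0$, such that in each case of \eqref{eq:cases}, under the directed or the undirected SBM,
\[
\Prob\big(Z(x)\ge Z(x^*)\text{ for some }x\text{ with }h(x)>Ne^{-cs}\big)\le7e^{-cs}.
\]
\end{theorem}

Every maximizer $\hat x$ of $Z$ has $Z(\hat x)\ge Z(x^*)$. Hence, however ties are broken, $h(\hat x)/N\le e^{-cs}$ with probability at least $1-7e^{-cs}$. If $cs>\log N$, this forces the integer $h(\hat x)$ to be $0$. The two theorems of \citet{lin} follow at once.

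\begin{theorem}[Weak Consistency]\label{thm:weak}
Under the SBM with \eqref{eq:pi}, $h(\hat x)/N\to0$ in probability in each of the following cases:
\begin{itemize}
\item $\hat x$ maximizes $Z_d$, and $N\gamma_N^2\to\infty$;
\item $\hat x$ maximizes $Z_w$, $T>0$, and $N\tau_N^2\to\infty$;
\item $\hat x$ minimizes $Z_w$, $T<0$, and $N\tau_N^2\to\infty$.
\end{itemize}
\end{theorem}

\begin{theorem}[Strong Consistency]\label{thm:strong}
Under the SBM with \eqref{eq:pi}, $\Prob(h(\hat x)=0)\to1$ in each of the following cases:
\begin{itemize}
\item $\hat x$ maximizes $Z_d$, and $N\gamma_N^2/\log N\to\infty$;
\item $\hat x$ maximizes $Z_w$, $T>0$, and $N\tau_N^2/\log N\to\infty$;
\item $\hat x$ minimizes $Z_w$, $T<0$, and $N\tau_N^2/\log N\to\infty$.
\end{itemize}
\end{theorem}

\begin{remark}
The original weak consistency theorem also assumes that
\[
Ne^{-\alpha_Ns}<m_{\hat x},n_{\hat x}<N(1-e^{-\alpha_Ns})
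\]
for some $\alpha_N\to0$ with $\alpha_Ns\to\infty$. Theorem \ref{thm:weak} does not need this. If the condition is instead imposed as a constraint on the optimization, Theorem \ref{thm:main} still applies, because $x^*$ satisfies the constraint for large $N$.
\end{remark}

\begin{remark}
Condition \eqref{eq:pi} is implicit in \citet{lin}, whose model has fixed positive proportions and whose proof absorbs functions of $\pi_1,\pi_2$ into constants. It cannot simply be deleted. Take an undirected graph with $m=2$, $P_{11}=1$ and $P_{12}=P_{22}=1/2$, so that $\tau_N^2=1/4$. This is a uniformly random graph conditioned on an event of probability $1/2$. For $N\ge5$, any method that treats the nodes symmetrically therefore finds the true partition with probability at most $2/\binom N2$.
\end{remark}

\section{Conclusion and Discussion}\label{sec:disc}

Writing the UBSea statistics as inner products with unit vectors reduces all the consistency statements to one inequality. Beyond the original theorems, this inequality gives an exponential rate and rules out very unbalanced optimizers. It also gives strong consistency as soon as the SNR exceeds a sufficiently large constant times $\log N$.

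We have not optimized $c$, and we make no claim about sharp thresholds. Theorem \ref{thm:main} applies to any label that scores at least as well as the truth, but it does not say that a greedy search finds one. For $Z_d$ no such search is needed. By \eqref{eq:f}, the best label with $q$ ones places them at the $q$ nodes of largest total degree, so it suffices to sort the degrees and compare $N-1$ labels.

\section{Proofs for weak and strong consistency}\label{sec:proofs}

Consider the subspaces
\[
V_d=\Big\{(y_i+y_j)_{ij}:\ \sum_iy_i=0\Big\},\qquad V_w=\Big\{f:\ \sum_{j\ne i}f_{ij}=0\text{ for all }i\Big\}.
\]
The identity
\begin{equation}\label{eq:rows}
\sum_{i<j}f_{ij}(y_i+y_j)=\sum_iy_i\sum_{j\ne i}f_{ij}
\end{equation}
shows that $V_d$, $V_w$ and the all-ones vector $\mathbf 1$ are mutually orthogonal. From \eqref{eq:f} we read off that $f_x^d\in V_d$ and $f_x^w\in V_w$. If $k(x)\ge2$, the block vectors of $x$ form a three-dimensional space, so $\mathbf 1,f_x^d,f_x^w$ is an orthogonal basis of it. Writing $V$ for the subspace that belongs to the statistic at hand, we obtain:
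\begin{equation}\label{eq:proj}
\text{if $k(x)\ge2$, the projection onto $V$ of any block vector of $x$ is a multiple of $u_x$.}
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:unit}]
Let $X$ be a uniformly random permutation of $x$. In this proof, expectations are over $X$. The entries of $f_X$ sum to zero and have a common mean, so $\E f_X=0$. As $R(X)-\ip{W}{f_X}$ is not random, we get
\[
R(x)-\mu(x)=\ip{W}{f_x},\qquad \sigma^2(x)=\norm{f_x}^2\,W^\top\Sigma W,\qquad\text{where }\Sigma=\E[u_Xu_X^\top].
\]
We show that $\Sigma$ does not depend on $x$. Fix a pair $I$, and let $z$ be the label whose ones are the two nodes of $I$. Row $I$ of $\Sigma$ lies in $V$, because every $u_X$ does. By symmetry, $\Sigma_{IJ}$ depends only on $|I\cap J|$, so this row is also a block vector of $z$. By \eqref{eq:proj}, it is a multiple of $u_z$. The multiple is determined by $\Sigma_{II}=1/\binom N2$, which holds because $\Sigma$ has trace $1$. So we may take $\kappa^2=W^\top\Sigma W$.

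If $\kappa>0$, then $Z(x)=\ip{W}{u_x}/\kappa$. If $\kappa=0$, then $R(x)=\mu(x)$ for all $x$, so $Z(x)=\ip{W}{u_x}=0$ for all $x$. The stated equivalence holds in both cases.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:v}]
Write $h=h(x)$ and $k=k(x)$. The entries of $g_{x^*}$ lie in $[-1,1]$, and $f_{x^*}$ is its projection onto $\mathbf 1^\perp$. Hence $\norm{f_{x^*}}\le N$.

(i) We have $\E W=r[P_{11},Q,P_{22}]_{x^*}$, with $r=1$ for undirected graphs and $r=2$ for directed graphs. By \eqref{eq:proj}, its projection onto $V$ is $\lambda u_{x^*}$. Since $v\in V$,
\[
\ip{\E W}{v}=\lambda\big(\ip{u_{x^*}}{u_x}-1\big)=-\lambda\norm{v}^2/2.
\]
To bound $\lambda$, use \eqref{eq:rows} for $f^d$ and sum over the three blocks for $f^w$ in \eqref{eq:f}:
\begin{align*}
\ip{\E W}{f^d_{x^*}}&=\frac{rmn}{N}\big\{(m-1)P_{11}+nQ-(n-1)P_{22}-mQ\big\}
=\frac{rmn}{2}\Big(H-\frac{2(P_{11}-P_{22})}{N}\Big),\\
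\ip{\E W}{f^w_{x^*}}&=\frac{rmn(m-1)(n-1)}{2(N-1)(N-2)}\,T.
\end{align*}
From $8\le s\le2N\delta$ we get $2/N\le\delta/2$. So $\ip{\E W}{f_{x^*}}$ is at least $mn\delta/4$ for $Z_d$, and at least $(mn)^2\delta/(8N^2)$ for $\pm Z_w$. As $mn\ge\pi_0N^2/2$, both bounds are at least $\pi_0^2N^2\delta/32\ge bN^2\delta$. Dividing by $\norm{f_{x^*}}\le N$ gives $\lambda\ge bN\delta$.

(ii) Inside each group of $x$, match as many nodes of community 1 as possible to distinct nodes of community 2. The number of matches is
\[
M=\min(m-\Delta_1,\Delta_2)+\min(\Delta_1,n-\Delta_2)=\min(m,n,h)\ge2\pi_0h.
\]
Let $i,i'$ be matched, and let $j$ be any third node. Then $u_x$ takes the same value on $\{i,j\}$ and $\{i',j\}$. On the other hand, $g_{x^*}$ vanishes on one of these pairs, and on the other its absolute value is at least $(\min(m,n)-1)/(N-2)\ge\pi_0/2$. Hence $|v_{ij}-v_{i'j}|\ge\pi_0/(2N)$, and so $v_{ij}^2+v_{i'j}^2\ge\pi_0^2/(8N^2)$. The matches are disjoint and $N\ge4$, so
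\[
2\norm{v}^2=\sum_i\sum_{j\ne i}v_{ij}^2\ge M(N-2)\frac{\pi_0^2}{8N^2}\ge\frac{\pi_0^3h}{8N}.
\]

(iii) The unit vector $u_x$ is constant on blocks, and each nonempty block contains at least $k^2/4$ pairs. Hence $\norm{u_x}_\infty\le2/k$. Likewise $\norm{u_{x^*}}_\infty\le2/(\pi_0N)$. Each bound is at most $1/(\pi_0k)$, so $\norm{v}_\infty\le2/(\pi_0k)\le1/(bk)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $c=\pi_0b^3/384$ and put $a=cs$. If $a<1$, the claimed bound exceeds $1$. So let $a\ge1$, which implies $s\ge8$.

\medskip\noindent\emph{Step I: one label.}
Fix $x$, with $h$, $k$ and $v$ as above. Each $W_{ij}$ is a sum of Bernoulli variables, all of them independent, and $\E W_{ij}\le2p$. A Bernoulli variable $B$ satisfies $\E e^{tB}\le\exp\{(e^t-1)\E B\}$, and $e^t-1\le t+t^2e^{|t|}/2$ for all real $t$. For $\theta>0$, Markov's inequality and Lemma \ref{lem:v}(i) therefore give
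\begin{equation}\label{eq:chernoff}
\log\Prob\big(\ip{W}{v}\ge0\big)\le\sum_{i<j}(e^{\theta v_{ij}}-1)\,\E W_{ij}
\le-\theta\norm{v}^2\Big(\frac\lambda2-p\theta e^{\theta\norm{v}_\infty}\Big).
\end{equation}
Choose
\[
L=\log(eN/k)\ge1,\qquad\theta=\frac{b\delta kL}{16p}.
\]
By Lemma \ref{lem:v}(iii) and $\delta\le2p$, we have $\theta\norm{v}_\infty\le L/2$. Since $L\le e^{L/2}$,
\[
p\theta e^{\theta\norm{v}_\infty}\le\frac{b\delta ke^L}{16}=\frac{e}{16}\,bN\delta\le\frac\lambda4.
\]
Lemma \ref{lem:unit}, \eqref{eq:chernoff} and Lemma \ref{lem:v}(i),(ii) now yield
\begin{equation}\label{eq:one}
\log\Prob\big(Z(x)\ge Z(x^*)\big)\le-\frac{\theta\lambda\norm{v}^2}{4}\le-\frac{b^3s}{64N}\,hkL=-\frac{6a}{\pi_0N}\,hkL.
\end{equation}

\noindent\emph{Step II: all labels.}
Suppose that $h>Ne^{-a}$, and let $\ell=\min(h,k)\ge1$. Moving $h$ nodes turns the partition given by $x$ into the true one, so $h+k\ge\min(m,n)\ge\pi_0N$. Thus $hk\ge\ell\pi_0N/2$. Moreover,
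\[
\log(eN/\ell)\le2aL,
\]
because the left side equals $L$ if $\ell=k$, and is less than $1+a$ if $\ell=h$. By \eqref{eq:one},
\[
\Prob\big(Z(x)\ge Z(x^*)\big)\le e^{-3a\ell L}\le(eN/\ell)^{-\ell}e^{-a\ell}.
\]
At most $2\binom N\ell$ labels have $h=\ell$, and at most $2\binom N\ell$ have $k=\ell$. As $\binom N\ell\le(eN/\ell)^\ell$, the probability in the theorem is at most $4\sum_{\ell\ge1}e^{-a\ell}\le7e^{-a}$.
\end{proof}

\appendix
\section{A note on self-loops}\label{app}

\citet{lin} define the statistics on graphs without self-loops, but admit loops in their proof for convenience. Our proof does not need this device. For completeness, we check that Theorem \ref{thm:main} also holds with loops. Below, $C$ denotes constants depending only on $\pi_0$.

Suppose that loops $A_{ii}\in\{0,1\}$ are counted in $R_1$, $R_2$ and the total number of edges, while the normalizing terms keep their form. That is, $\mu(x)$ is the number of edges times the constant subtracted to obtain \eqref{eq:f}, and $\sigma(x)=\kappa\norm{f_x}$ for some $\kappa>0$ not depending on $x$. Then
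\[
\kappa Z(x)=\ip{W}{u_x}+\sum_iA_{ii}\rho_x(i),
\]
where $\rho_x(i)$ is the within-group value of $u_x$ for the group containing $i$. If that group has size $q$, normalizing \eqref{eq:f} gives
\[
\rho^d_x(i)=(2x_i-1)\sqrt{\frac{4(N-q)}{N(N-2)q}},\qquad
\rho^w_x(i)=\sqrt{\frac{2(N-q)(N-q-1)}{(N-1)(N-2)q(q-1)}}.
\]
Over the allowed range of $q$, both are at most $C/q$ in absolute value, so $\sum_i|\rho_x(i)|\le C$. Where also $\min(q,N-q)\ge\pi_0N/2$, their derivatives in $q$ are at most $C/N^2$ in absolute value. We claim that
\begin{equation}\label{eq:loops}
\sum_i|\rho_x(i)-\rho_{x^*}(i)|\le C\norm{v}^2.
\end{equation}
There are three cases.
\begin{itemize}
\item If $h\ge\pi_0N/2$, then $\norm{v}^2\ge b\pi_0/2$ by Lemma \ref{lem:v}(ii), which suffices.
\item If $x$ differs from $x^*$ at $h<\pi_0N/2$ nodes, each of these nodes contributes at most $C/N$, and every other node at most $Ch/N^2$. Lemma \ref{lem:v}(ii) again gives \eqref{eq:loops}.
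\item Otherwise, $x$ differs from $1-x^*$ at $h<\pi_0N/2$ nodes. For $\pm Z_w$, replacing $x$ by $1-x$ changes neither $u_x$ nor $\rho_x$, and leads to the previous case. For $Z_d$, we have $\Delta_1>m/2$ and $\Delta_2>n/2$, so \eqref{eq:rows} gives $\ip{f_x}{f_{x^*}}=\frac{(N-2)mn}{N}\big(1-\frac{\Delta_1}{m}-\frac{\Delta_2}{n}\big)<0$. Hence $\norm{v}^2>2$, which suffices.
\end{itemize}
By \eqref{eq:loops}, $Z(x)\ge Z(x^*)$ implies $\ip{W}{v}\ge-C\norm{v}^2$. This adds $C\theta\norm{v}^2$ to the bound \eqref{eq:chernoff}. Since $\lambda\ge bs/2$, we have $C\le\lambda/8$ once $s\ge16C/b$, and then \eqref{eq:one} holds with half the exponent. Step II proves the theorem with $c$ replaced by $\min\{c/2,\,b/(16C)\}$.

\end{document}
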